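# Limits of Variation-resistant Q-learning with a Learned Deviation: Nonconvergence and a Sharp Complexity Threshold

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement Learning, Variation-resistant Q-learning, Mean Absolute Deviation, Nonconvergence, PPAD.

**Abstract:** Variation-resistant Q-learning steers estimation bias by adding $\lambda$ times a deviation $\sigma$ to the value of the greedy action. Its memory-based version comes with a convergence theorem. The version designed for function approximation, which learns $\sigma$ from absolute temporal-difference errors, has none. In this paper, we show that the theorem cannot be extended to this version. Firstly, for every $\lambda\neq0$ and discount factor $\gamma\in(0,1)$, we construct a two-state problem on which it fails to converge with probability one. This happens with lookup tables, ε-greedy exploration with fixed ε, and Robbins–Monro learning rates. Secondly, we let the greedy action maximize $Q+\mu\sigma$ and classify the resulting fixed-point equations for all fixed rational $\gamma,\lambda,\mu$. If $\mu=\lambda$ and $|\lambda|\le(1+\sqrt{1-\gamma^2})/(2\gamma)$, they can be solved in time polynomial in the problem size and the inverse accuracy. In every other case, including the published algorithm, solving them to some constant accuracy is PPAD-hard.

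## 1 INTRODUCTION

Q-learning converges to the optimal action values in finite discounted problems (Tsitsiklis, 1994), but its estimates can be biased during learning. Many variants change the update target in order to control this bias. Lan et al. (2020) proved convergence for a large family of such variants, assuming among other things that the target is nonexpansive in the maximum norm.

Variation-resistant Q-learning (Pentaliotis and Wiering, 2021) selects the action with the largest estimate and then translates that estimate by a multiple of its deviation. In one version, the deviation is computed from a memory of past estimates, and the authors give a convergence theorem. In the other version, which they use in two of their three experiments, the deviation is a learned prediction of the absolute temporal-difference error. They report that this version is more sensitive to its parameter, and they ask for a better theory of the algorithm.

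The closest positive results come from risk-averse dynamic programming. The mean plus $\lambda$ times the mean absolute deviation is monotone for $|\lambda|\le1/2$ (Ogryczak and Ruszczyński, 1999), and the corresponding Bellman operator is then a contraction (Ruszczyński, 2010). Recently, Panda et al. (2026) analyzed a variance-penalized Q-learning method by treating the penalty as common to both sides of a contraction estimate. These analyses select and evaluate actions by the same quantity, so they do not cover Variation-resistant Q-learning.

Negative results are known in neighboring settings. Q-learning with linear features can oscillate or reach the worst policy (Gopalan and Thoppe, 2022), but these examples rely on function approximation. In distributional control, selecting actions by their means can prevent the distributions from converging, although the means still converge (Bellemare et al., 2017).

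Stationary equilibria of stochastic games are PPAD-hard to compute (Daskalakis et al., 2022), and the proof uses two players. Anagnostides et al. (2026) found a transition to PPAD-hardness at the contraction boundary of performative prediction, where an instance may supply an arbitrary affine map. In our setting there is one agent, and an instance supplies only rewards and transition probabilities.

**Contributions.** We study the version with a learned deviation. We prove that it can fail to converge even with lookup tables, for every nonzero value of its parameter. We then determine exactly which changes to its two coefficients make its fixed-point equations tractable, assuming that PPAD-hard problems are intractable. The boundary lies strictly beyond the monotone range $|\lambda|\le1/2$, and past it even problems with one action per state are hard. To our knowledge, these results are new.

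**Paper Outline.** Section 2 defines the algorithm and its equilibria. Section 3 presents the results, and section 4 describes the two constructions behind them. Section 5 concludes. The formal statements and their proofs are in the appendix.

## 2 THEORETICAL BACKGROUND

### 2.1 Variation-resistant Q-learning with a Learned Deviation

We consider Markov decision processes with finitely many states, actions and rewards, and with $\gamma\in(0,1)$. There may be a terminal state, at which all estimates are zero. We write $q_*$ for the optimal action-value function, $\|\cdot\|$ for the maximum norm, and $x_+=\max\{x,0\}$.

The algorithm keeps two tables, $Q$ and $\sigma$. For real parameters $\lambda$ and $\mu$, we call $G=Q+\mu\sigma$ the *score*. The greedy action in a state maximizes the score, with ties broken in a fixed order. If $A_*$ is greedy in $S_{t+1}$, the target is

$$Y_t=R_{t+1}+\gamma\,[Q+\lambda\sigma](S_{t+1},A_*). \tag{1}$$

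Both tables are then updated simultaneously at $(S_t,A_t)$:

$$Q\leftarrow Q+\alpha_t(Y_t-Q),\qquad \sigma\leftarrow\sigma+\alpha_t(|Y_t-Q|-\sigma). \tag{2}$$

For $\mu=0$, these are equations 15–18 of Pentaliotis and Wiering (2021), with one weight per table entry and a factor of two absorbed into $\alpha_t$. We introduce $\mu$ to cover the natural repair $\mu=\lambda$ together with all other linear selection rules.

### 2.2 Equilibria

The target can be discontinuous in the tables, so we allow near-ties to be broken randomly. Let $\pi$ be a policy. For a pair $(s,a)$, draw a reward $R$, a next state $S'$ and an action $A'\sim\pi(\cdot|S')$, and put $Y=R+\gamma[Q+\lambda\sigma](S',A')$.

We call $(Q,\sigma,\pi)$ an *$\eta$-equilibrium* if $\pi$ only uses actions whose scores are within $\eta$ of the best score in their state, and every pair satisfies

$$\big|\mathbb E Y-Q(s,a)\big|\le\eta,\qquad \big|\mathbb E|Y-Q(s,a)|-\sigma(s,a)\big|\le\eta. \tag{3}$$

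An *equilibrium* is a 0-equilibrium. Every fixed point of the expected update is an equilibrium, and the extra freedom in the definition only strengthens our lower bounds.

The definition is preserved when the rewards, $Q$, $\sigma$ and $\eta$ are multiplied by the same positive number. In computational statements, we therefore assume rewards in $[-1,1]$, and the process is given explicitly with rational data.

### 2.3 Threshold Networks

PPAD is a class of search problems that includes finding approximate Brouwer fixed points (Papadimitriou, 1994). Its hard problems are believed to have no polynomial-time algorithms.

A *network* on $N$ nodes is an affine map

$$f(u)=b+Wu,\qquad |b_i|+\textstyle\sum_j|W_{ij}|\le1\quad\text{for all } i.$$

A vector $u\in[-1,1]^N$ *solves* the network if $u_i=\operatorname{sgn}f_i(u)$ whenever $|f_i(u)|\ge1/3$. This is a signed form of the threshold games of Papadimitriou and Peng (2021). Solving networks is PPAD-hard by a result of Deligkas et al. (2022), as we recall in lemma 2.

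## 3 LIMITS OF VARIATION-RESISTANT Q-LEARNING

### 3.1 Nonconvergence

With noisy rewards the learned deviation does not vanish, so one should not expect convergence to $q_*$. One might still expect convergence to a biased limit.

Theorem 1 rules this out whenever $\mu\ne\lambda$. There is a process with two states and two actions in which both greedy actions change infinitely often and $Q$ keeps oscillating with a nonvanishing amplitude. This holds with probability one for every initialization, every fixed $\varepsilon\in(0,1]$, and all deterministic Robbins–Monro learning rates.

### 3.2 The Complexity Threshold

One could try to find an equilibrium by other means, such as averaging, target networks, or planning with a known model. Theorem 2 determines when this can be done efficiently. Define

$$\lambda_c=\frac{1+\sqrt{1-\gamma^2}}{2\gamma}. \tag{4}$$

Table 1: The complexity of finding an $\eta$-equilibrium for fixed rational $\gamma,\lambda,\mu$. Hardness holds for a constant $\eta>0$ that depends only on these parameters.

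| | $\lvert\lambda\rvert\le\lambda_c$ | $\lvert\lambda\rvert>\lambda_c$ |
|---|---|---|
| $\mu=\lambda$ | Polynomial in the size and $1/\eta$ | PPAD-hard with one action |
| $\mu\ne\lambda$ | PPAD-complete, hard with two actions | PPAD-hard with one action |

The published algorithm is in the second row for every $\lambda\neq0$. Theorem 3 gives the order of the accuracy at which it becomes hard, for $|\lambda|\le\min\{1,\lambda_c\}$ and processes that terminate with probability at least $1/2$ in each step. Using $q_*$ and ignoring the translation leaves a residual of at most $3\gamma|\lambda|$. Improving this bound by a sufficiently large absolute constant factor is PPAD-hard.

Theorem 4 is an unconditional lower bound. With a simulator, $q_*$ can be estimated at one state from a number of samples that does not depend on the number of states (Kearns et al., 2002). When $\mu\neq\lambda$, finding the equilibrium action at one state can require a number of samples proportional to the number of states, even if that action wins by a constant margin.

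### 3.3 Discussion

The table reflects two separate obstacles. When $\mu\ne\lambda$, two actions can have equal scores but pass different values to the preceding state. An arbitrarily small change of score then causes a fixed change of target, so a state acts as a switch. Discounting cannot compensate for this.

When $\mu=\lambda$, the switch disappears. However, for $|\lambda|>1/2$, raising one outcome can lower the translated value. Discounting absorbs this effect up to $\lambda_c$. Beyond $\lambda_c$, a pair of states can amplify differences between values.

Pentaliotis and Wiering used $(\gamma,\lambda)=(0.99,-0.5)$ and $(0.95,0.6)$, for which $\lambda_c\approx0.576$ and $0.691$. In both settings, selecting actions by the translated value turns a PPAD-complete problem into a contraction.

Our results are worst-case statements. They do not contradict the reported experiments or the convergence theorem for the memory-based version.

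## 4 CONSTRUCTIONS

Both constructions start from a network $f$. In each transition, $\xi$ denotes an independent uniform sign.

### 4.1 The Switching Process

Assume $\nu=\lambda-\mu\ne0$, and define

$$p=\frac1{100(1+2|\lambda|)},\qquad\theta=\gamma p|\nu|,\qquad c=1+2|\nu|. \tag{5}$$

The states are the nodes of the network, and the actions are $a\in\{-1,1\}$. Action $a$ in state $i$ leads to state $j$ with probability $p\,(a\operatorname{sgn}(\nu)W_{ij})_+$. With the remaining probability, the episode ends. If $C$ is the indicator that the episode continues, the reward is

$$R=(c+a)(\xi-\mu)+a\theta b_i/2-\gamma\nu cC. \tag{6}$$

The reward noise holds the deviation of action $a$ at $c+a$. The value passed back from a state therefore reveals which action is greedy there. As a result, the *score gap* $x(i)=G(i,1)-G(i,-1)$ is driven toward approximately $\theta f_i(u)$, where $u$ lists the greedy actions.

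### 4.2 The Amplifying Process

Assume $\lambda>\lambda_c$, and define

$$L=\lambda+\frac1{4\lambda},\qquad y=\frac1{2\lambda},\qquad r=\frac{1-\gamma y}{L-y},\qquad d=12+\frac{4L}{1-\gamma}. \tag{7}$$

Then $\gamma L>1$, $0<y<1$ and $0<r<\gamma$. The states are triples $(i,k,e)$, where $i$ is a node, $k\in\{0,\dots,K\}$ is a layer, and $e\in\{-1,1\}$. The constant $K$ is chosen in the proof. Every state has one action.

1. **Layers $k\ge1$:** With probability $(1+y)/2$, the reward is $r$ and the next state is $(i,k-1,e)$. Otherwise, the reward is $-r$ and the next state is $(i,k-1,-e)$.
2. **Layer 0:** The reward is $d(\xi-\lambda)+e\gamma b_i$. The next state is $(j,K,e\operatorname{sgn}W_{ij})$ with probability $|W_{ij}|$, and otherwise the episode ends.

As in a differential amplifier, a signal is stored as half the difference between the values of two twin states. Layer 0 computes $\gamma f$, and each further layer applies the odd increasing function

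$$g(z)=\operatorname{sgn}(z)\min\{\gamma L|z|,\;1+\gamma y(|z|-1)\}. \tag{8}$$

Since $\gamma L>1>\gamma y$, the iterates $g^K$ converge pointwise to the sign function.

## 5 CONCLUSION

We showed that Variation-resistant Q-learning with a learned deviation has no general convergence guarantee, even with lookup tables. Within the family of linear selection rules, its equilibria can be approximated efficiently when $\mu=\lambda$ and $|\lambda|\le\lambda_c$, and they are PPAD-hard to approximate otherwise.

**Future Work.** Our positive result uses a known model. We have not determined for which $\lambda$ the sampled update (2) converges when $\mu=\lambda$. Another direction would be to find the best accuracy that is efficiently attainable just above $\lambda_c$.

## APPENDIX

**Lemma 1.** *Let $z_t$ be finite-dimensional random vectors satisfying*

$$z_{t+1}(k)=(1-\beta_t(k))z_t(k)+\beta_t(k)\big(h_k(z_t)+w_t(k)\big),$$

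*where $z_t$, $\beta_t$ and $w_{t-1}$ are measurable with respect to increasing σ-fields $P_t$. Assume the following for a weighted maximum norm $\|\cdot\|_*$ and constants $B$ and $\kappa<1$:*

1. *$\beta_t(k)\in[0,1]$, $\sum_t\beta_t(k)=\infty$ and $\sum_t\beta_t(k)^2\le B$ with probability one.*
2. *$\mathbb E[w_t(k)|P_t]=0$ and $\mathbb E[w_t(k)^2|P_t]\le B(1+\|z_t\|_*^2)$.*
3. *$\|h(z)\|_*\le\kappa\|z\|_*+B$ for all $z$.*

*Then, with probability one, $z_t$ is bounded and every limit point of $z_t(k)$ lies between $\liminf_t h_k(z_t)$ and $\limsup_t h_k(z_t)$.*

*Proof.* Boundedness is theorem 1 of Tsitsiklis (1994), which does not require $h$ to be continuous. By lemma 1 of that paper, the process $\omega_{t+1}=(1-\beta_t(k))\omega_t+\beta_t(k)w_t(k)$ tends to zero. The difference $z_t(k)-\omega_t$ is a running average of the values $h_k(z_t)$, in which the weight of every initial segment vanishes. □

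**Lemma 2.** *Solving networks is PPAD-hard.*

*Proof.* A Pure-Circuit instance asks for a value in $\{0,1,\bot\}$ at each node, where each node is the output of exactly one gate. A NOR gate must output 1 if both inputs are 0, and must output 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$. This problem is PPAD-complete (Deligkas et al., 2022, theorem 2.1).

For a NOR gate with inputs $j,k$, give its output the function $-(1+u_j+u_k)/3$. For a PURIFY gate with input $j$, give its outputs the functions $(2u_j+1)/3$ and $(2u_j-1)/3$. Decode $-1$ as 0, decode 1 as 1, and decode all other values as $\bot$.

The requirements for pure inputs follow by substitution. For an arbitrary input to PURIFY, the first output is 1 if $u_j\ge0$, and the second is $-1$ if $u_j\le0$. □

**Definition 1.** *For a random variable $X$ on a finite probability space, let $\rho(X)=\mathbb EX+\lambda\mathbb E|X-\mathbb EX|$. Let $L=1$ if $|\lambda|\le1/2$, and $L=|\lambda|+1/(4|\lambda|)$ otherwise. For state values $V$, let $(TV)(s)=\max_a\rho(R+\gamma V(S'))$, where $(R,S')$ is drawn from $(s,a)$.*

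Solving a quadratic inequality shows that $\gamma L\le1$ if and only if $|\lambda|\le\lambda_c$, with equality only at $|\lambda|=\lambda_c$.

**Lemma 3.** *The operator $T$ is $\gamma L$-Lipschitz in the maximum norm. If $|\lambda|\le\lambda_c$, there is a compact interval $I\ni0$, depending only on $\gamma$ and $\lambda$, such that $\rho(R+\gamma X)\in I$ whenever $|R|\le1$ and $X$ takes values in $I$.*

*Proof.* Replacing $\rho(X)$ by $-\rho(-X)$ changes the sign of $\lambda$, so it suffices to study $\rho$ for $\lambda\ge0$. Then $\rho$ is convex and positively homogeneous, and its maximum over $\|X\|\le1$ is attained at a variable with values $\pm1$. If this variable has mean $m$, then $\rho(X)=m+\lambda(1-m^2)\le L$. Therefore,

$$\rho(X)-\rho(X')\le\rho(X-X')\le L\|X-X'\|,$$

which proves the first claim.

Put $\kappa=(1+L)/2$. Since $\rho$ commutes with adding constants and $\rho(X)\ge\mathbb EX$, a variable with values in $[\ell,\ell+v]$ has $\rho(X)\in[\ell,\ell+\kappa v]$. If $\gamma L\le1$, then $\gamma\kappa<1$. Take

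$$\ell=-\frac1{1-\gamma},\qquad w=\frac{2\kappa}{1-\gamma\kappa},\qquad I=[\ell,\ell+w].$$

This interval contains zero. The variable $R+\gamma X$ lies in $[\ell,\ell+2+\gamma w]$, and $\kappa(2+\gamma w)=w$. □

**Lemma 4.** *Consider any $(Q,\sigma,\pi)$ in the switching process, and let $u_j=\pi(1|j)-\pi(-1|j)$. At each pair $(i,a)$, define the centered tables and their expected targets by*

$$\hat Q=Q+\mu(c+a),\qquad \hat\sigma=\sigma-(c+a),$$

$$F=\mathbb EY+\mu(c+a),\qquad H=\mathbb E|Y-Q|-(c+a).$$

*With $D=\max\{\|\hat Q\|,\|\hat\sigma\|/2\}$, the following hold:*

1. *$\max\{\|F\|,\|H\|/2\}\le\theta+0.6D$.*
2. *If $D\le3\theta$, then $H=0$ and*
$$\Big|aF(i,a)-\theta\Big(\frac{b_i}2+\sum_{j:\,a\nu W_{ij}>0}W_{ij}u_j\Big)\Big|\le0.03\,\theta. \tag{9}$$
*In particular, $|F(i,1)-F(i,-1)-\theta f_i(u)|\le0.06\,\theta$.*
3. *If $(Q,\sigma,\pi)$ is an $\eta$-equilibrium with $\eta\le\theta/(20(1+|\mu|))$, then $u$ solves the network. Moreover, $|f_i(u)|\ge1/3$ implies $u_ix(i)\ge\theta/6$.*

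*Proof.* We have $G=\hat Q+\mu\hat\sigma$ and $Q+\lambda\sigma=\hat Q+\lambda\hat\sigma+\nu(c+a)$. Substituting equation 6 gives

$$Y-Q(i,a)=(c+a)\xi+Z-\hat Q(i,a),$$

where

$$Z=a\theta b_i/2+\gamma C\big(\nu A'+[\hat Q+\lambda\hat\sigma](S',A')\big).$$

For $v\ge0$ and real $z$, we have $\mathbb E|v\xi+z|=\max\{v,|z|\}$. It follows that

$$F(i,a)=\mathbb EZ,\qquad H(i,a)=\mathbb E\big(|Z-\hat Q(i,a)|-c-a\big)_+.$$

Also, $\|\hat Q+\lambda\hat\sigma\|\le(1+2|\lambda|)D=D/(100p)$ and $\mathbb EC\le p\sum_j|W_{ij}|$. Thus $\mathbb E|Z|\le\theta+0.01D$ and $0\le H\le\theta+1.01D$. This proves the first claim.

Assume $D\le3\theta$. Then $D/(100p)\le0.03|\nu|$ and $\theta\le0.01|\nu|$, so

$$|Z-\hat Q(i,a)|\le\theta/2+1.03|\nu|+3\theta\le2|\nu|\le c+a.$$

Hence $H=0$. In $\mathbb EZ$, the term $\gamma C\nu A'$ contributes $a\theta W_{ij}u_j$ for each $j$ with $a\nu W_{ij}>0$. The centered tables contribute at most $0.01D$ in absolute value. This proves equation 9, and summing over both actions completes the second claim.

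At an $\eta$-equilibrium, $\|\hat Q-F\|\le\eta$ and $\|\hat\sigma-H\|\le\eta$. The first claim gives $D\le(\theta+\eta)/0.4<3\theta$. The second then gives

$$|x(i)-\theta f_i(u)|\le0.06\,\theta+2(1+|\mu|)\eta\le0.16\,\theta.$$

If $|f_i(u)|\ge1/3$, the action $\operatorname{sgn}f_i(u)$ therefore leads by more than $\theta/6>\eta$, and $\pi$ must choose it. □

**Theorem 1.** *Let $\gamma\in(0,1)$ and $\mu\ne\lambda$. Run update (2) from any initial tables on the switching process with*

$$b=0,\qquad W=\frac13\begin{pmatrix}1&-2\\2&1\end{pmatrix}.$$

*Assume the following conditions:*

1. *Each episode starts in either state with equal probability.*
2. *Actions are ε-greedy with respect to the score, for a fixed $\varepsilon\in(0,1]$.*
3. *The rates $\alpha_t\in(0,1]$ are deterministic, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2<\infty$.*

*Then, with probability one, the greedy action in each state changes infinitely often, $Q_t$ does not converge, and some state $i$ satisfies*

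$$\limsup_t x_t(i)-\liminf_t x_t(i)\ge\theta/4.$$

*Proof.* Let $S_t$ be the state in which the agent acts at time $t$, after any restart. Let $u_t(i)$ be the greedy action in state $i$, and use the notation of lemma 4 for the greedy policy. For a sequence $X_t$, write

$$\langle X\rangle_n=\sum_{t\le n}\alpha_tX_t\Big/\sum_{t\le n}\alpha_t.$$

If $X_t$ is a martingale difference sequence whose conditional variances are bounded with probability one, then $\sum_t\alpha_tX_t$ converges and $\langle X\rangle_n\to0$. All limits below hold with probability one.

*The deviations converge.* Given the history through $(S_t,A_t)$, each pair is the next one visited with probability at least $(1-p)\varepsilon/4$. The rates applied to each pair therefore have an infinite sum. The sampled targets grow at most linearly in the tables, so lemma 1 applies to $(\hat Q,\hat\sigma)$ with $h=(F,H)$.

The first claim of lemma 4 gives $\limsup D_t\le\theta+0.6\limsup D_t$, and thus $\limsup D_t\le2.5\theta$. The second claim then holds for all large $t$. In particular, $H_t=0$ eventually, and $\hat\sigma_t\to0$.

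*The greedy actions do not settle.* Suppose that $u_t(1)=v$ for all large $t$. Each $u_t(j)$ occurs in equation 9 for exactly one action of a given state. Applying lemma 1 separately to the two actions of state 2 gives

$$\liminf_t v\,x_t(2)\ge\theta(2/3-1/3-0.06)>0.$$

Thus $u_t(2)=v$ eventually. In the same way, if $u_t(2)=v$ eventually, then $u_t(1)=-v$ eventually. Together, these implications show that neither greedy action can become constant. Consequently,

$$\liminf_t x_t(i)\le0\le\limsup_t x_t(i),\qquad i=1,2. \tag{10}$$

*The gaps do not both vanish.* Consider the bounded sequence

$$\Lambda_t=\sum_{i=1}^2\left(\frac{\max_aG_t(i,a)}{1-\varepsilon/2}-\frac{\min_aG_t(i,a)}{\varepsilon/2}\right).$$

Put $i=S_t$ and $v=u_t(i)$. At time $t$, the maximum is attained by $v$ and the minimum by $-v$. Hence

$$\Lambda_{t+1}-\Lambda_t\ge\frac{[G_{t+1}-G_t](i,v)}{1-\varepsilon/2}-\frac{[G_{t+1}-G_t](i,-v)}{\varepsilon/2}=:\alpha_t\Delta_t,$$

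and summing gives $\limsup_n\langle\Delta\rangle_n\le0$.

The two denominators are the probabilities of taking the two actions. The conditional mean of $\Delta_t$ just before $A_t$ is drawn is therefore

$$[F_t+\mu H_t-G_t](i,v)-[F_t+\mu H_t-G_t](i,-v).$$

Let $J_t=u_t(S_t)f_{S_t}(u_t)$. By lemma 4, this mean is eventually at least $\theta J_t-0.06\theta-|x_t(S_t)|$. The conditional variances of $\Delta_t$ are bounded because the tables are bounded. We obtain

$$\liminf_n\langle|x_t(S_t)|\rangle_n\ge\theta\liminf_n\langle J\rangle_n-0.06\,\theta.$$

Given the history through $(S_t,A_t)$, the episode ends with probability at least 0.99. The next state is then uniform and independent of the updated tables, so $J_{t+1}$ has conditional mean $\frac12u_{t+1}^{\mathsf T}Wu_{t+1}=1/3$. In all other cases $J_{t+1}\ge-1$. Hence $\liminf_n\langle J\rangle_n\ge0.32$.

It follows that $\limsup_t|x_t(i)|\ge0.26\theta$ for some $i$. With equation 10, this proves the bound on the oscillation. Since $\sigma_t$ converges, $Q_t$ does not. □

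**Theorem 2.** *Fix rational $\gamma\in(0,1)$, $\lambda$ and $\mu$.*

1. *If $\mu=\lambda$ and $|\lambda|\le\lambda_c$, an $\eta$-equilibrium can be found in time polynomial in the size of the process and $1/\eta$. If moreover $|\lambda|<\lambda_c$, the equilibrium tables are unique and $1/\eta$ can be replaced by $\log(1/\eta)$.*
2. *If $\mu\ne\lambda$ and $|\lambda|\le\lambda_c$, equilibria always exist. For some constant $\eta>0$, finding an $\eta$-equilibrium is PPAD-complete, even with two actions per state.*
3. *If $|\lambda|>\lambda_c$, finding an $\eta$-equilibrium is PPAD-hard for some constant $\eta>0$. This holds even for processes that have one action per state and are guaranteed to have an equilibrium.*

*Proof of part 1.* Assume $\eta\le1$, and let $I$ be the interval of lemma 3, with length $w$. Put $\tau=\eta/(2w)$. The map $(1-\tau)T$ sends $I^{\mathcal S}$ into itself and contracts by the factor $1-\tau$. Starting from zero, $O(\tau^{-1}\log(1/\tau))$ iterations give $\|V-(1-\tau)TV\|\le\eta/2$, and hence $\|V-TV\|\le\eta$. The map is piecewise affine with rational coefficients, so each iteration adds only polynomially many bits to a common denominator.

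Set $Q=\mathbb E[R+\gamma V(S')]$ and $\sigma=\mathbb E|R+\gamma V(S')-Q|$, and let $\pi$ be greedy. Then $Y=R+\gamma(TV)(S')$, which implies equation 3.

If $|\lambda|<\lambda_c$, we can iterate the contraction $T$ itself. At any equilibrium, $V=\max_a[Q+\lambda\sigma](\cdot,a)$ is a fixed point of $T$ and determines both tables. This gives uniqueness.

*Proof of part 2.* Hardness follows from lemma 2 and the third claim of lemma 4, after dividing the rewards and $\eta$ by a constant.

For membership, use coordinates $(U,\sigma)\in I\times[0,w]$ at each pair, and put $Q=U-\lambda\sigma$. Let $\pi(a|s)$ be proportional to

$$\big(\eta+G(s,a)-\max_{a'}G(s,a')\big)_+.$$

By lemma 3 and its proof, the map $(U,\sigma)\mapsto(\rho(Y),\mathbb E|Y-\mathbb EY|)$ sends this box into itself. It is computable in polynomial time. Its Lipschitz constant is polynomial in the size and $1/\eta$, since the normalizing sum of $\pi$ is at least $\eta$.

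Finding an approximate fixed point of such a map is in PPAD (Papadimitriou, 1994; Etessami and Yannakakis, 2010). A point with residual at most $\eta/(2+|\lambda|)$ satisfies equation 3. Letting $\eta\to0$ and passing to a convergent subsequence gives an exact equilibrium.

*Proof of part 3.* With one action, $\mu$ is irrelevant, and negating the rewards and $Q$ changes the sign of $\lambda$. We may thus assume $\lambda>\lambda_c$ and use the amplifying process. A fixed point of $T$ gives an equilibrium. Conversely, at an $\eta$-equilibrium, $V=Q+\lambda\sigma$ satisfies

$$\|V-TV\|\le(1+2\lambda)\eta. \tag{11}$$

Given values $v$ on layer $K$, apply the equations $V=TV$ successively to layers $0,1,\dots,K$. Let $\Phi(v)$ be the new values on layer $K$. For a fixed node $i$, write the value computed at $(i,k,e)$ as $m_k+ez_k$.

At $(i,k+1,e)$, the target is $\gamma m_k+\zeta(r+e\gamma z_k)$, where $\zeta$ is a sign with mean $y$. Since $\lambda(1-y^2)=L-y$, applying $\rho$ gives

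$$\gamma m_k+y(r+e\gamma z_k)+(L-y)|r+e\gamma z_k|.$$

Taking half the difference and half the sum over $e$ yields

$$z_{k+1}=g(z_k),\qquad m_{k+1}=\gamma m_k+yr+(L-y)\max\{r,\gamma|z_k|\}. \tag{12}$$

At $(i,0,e)$, with $X=\gamma v(S')$, the computed value is

$$e\gamma b_i+\mathbb EX+\lambda\,\mathbb E\big(|X-\mathbb EX|-d\big)_+. \tag{13}$$

We first bound $\Phi$. Equation 13 gives $|m_0|,|z_0|\le B$, where $B=1+(1+2\lambda)\|v\|$. Equations 8 and 12 then give

$$|z_k|\le1+\gamma^kB,\qquad|m_{k+1}|\le\gamma|m_k|+L(1+\gamma^kB).$$

Summing the second recursion, we find

$$\|\Phi(v)\|\le1+\frac L{1-\gamma}+(2\gamma^K+LK\gamma^{K-1})B.$$

Choose $K$, depending only on $\gamma$ and $\lambda$, so large that

$$(1+2\lambda)(2\gamma^K+LK\gamma^{K-1})\le\tfrac12,\qquad\gamma^Kd\le\tfrac1{12},\qquad g^K(\gamma/6)\ge\tfrac{11}{12}.$$

By the definition of $d$, we now have

$$\|\Phi(v)\|\le d/4-1+\|v\|/2. \tag{14}$$

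The continuous map $\Phi$ therefore preserves the box $\|v\|\le d/2$. Brouwer's theorem gives a fixed point, so the process has an equilibrium.

Next, choose a constant $\eta>0$ with $(1+2\lambda)\eta\sum_{k=0}^K(\gamma L)^k\le1/12$. Take any $\eta$-equilibrium, and let $v$ be the restriction of $V$ to layer $K$. Propagating equation 11 through the layers with lemma 3 gives $\|v-\Phi(v)\|\le1/12$. Equation 14 then forces $\|v\|\le d/2$, so the last term of equation 13 vanishes.

Define $z(i)=(v(i,K,1)-v(i,K,-1))/2$. Equation 13 shows that the signal computed at node $i$ on layer 0 is $\gamma f_i(z)$. Hence

$$\big|z(i)-g^K(\gamma f_i(z))\big|\le1/12. \tag{15}$$

Since $|f_i(z)|\le d$, this implies $|z(i)|\le1+\gamma^Kd+1/12\le7/6$.

Set $u_i=\operatorname{sgn}z(i)$ if $|z(i)|\ge5/6$, and $u_i=z(i)$ otherwise. Then $\|u-z\|\le1/6$. If $f_i(u)\ge1/3$, then $f_i(z)\ge1/6$, so equation 15 gives $z(i)\ge5/6$ and $u_i=1$. The negative case is symmetric. Thus $u$ solves the network. Rescaling the rewards and $\eta$ by a constant and applying lemma 2 completes the proof. □

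**Theorem 3.** *Fix rational $\gamma\in(0,1)$ and $\lambda$ with $0<|\lambda|\le\min\{1,\lambda_c\}$, and let $\mu=0$. Consider processes with rewards in $[-1,1]$ in which every action terminates with probability at least $1/2$. A $3\gamma|\lambda|$-equilibrium can be found in polynomial time, and finding a $(\gamma|\lambda|/48000)$-equilibrium is PPAD-hard.*

*Proof.* Compute $Q=q_*$ by linear programming, and let $\pi$ be greedy. Since $\|q_*\|\le2$, the ordinary target $Y_0=R+\gamma q_*(S',A')$ lies in $[-3,3]$. Its mean absolute deviation $\sigma=\mathbb E|Y_0-q_*|$ is at most 3. Thus $|Y-Y_0|\le3\gamma|\lambda|$, which proves the upper bound.

For the lower bound, the switching process has rewards in $[-8,8]$ and satisfies $\theta/20\ge\gamma|\lambda|/6000$. Divide its rewards by 8 and apply lemmas 2 and 4. □

**Theorem 4.** *Fix $\gamma\in(0,1)$ and $\mu\ne\lambda$. There is a constant $\delta>0$ such that, for every $n$, there is a distribution over acyclic processes with $O(n)$ states, two actions and rewards in $[-1,1]$, with the following properties:*

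1. *Each process has an equilibrium. All its equilibria choose the same action in a designated state, where the score of that action leads by at least $\delta$.*
2. *Any algorithm that draws fewer than $n$ simulator samples, at pairs chosen adaptively, identifies this action with probability at most $1/2$.*

*Proof.* Take an acyclic circuit of $O(n)$ NOR gates that computes the parity of $n$ inputs. Encode its gates as in lemma 2, and give input $i$ the constant function $f_i=b_i$, where the $b_i$ are independent uniform signs. Form the switching process, rescale its rewards by a constant, and designate the output node.

The process is acyclic, so backward induction gives an equilibrium. By the third claim of lemma 4 and induction over the circuit, every equilibrium evaluates all gates correctly, with score gaps of at least $\theta/6$ before rescaling.

The sign $b_i$ affects only samples drawn at state $i$. With fewer than $n$ samples, some input state has not been sampled. Conditional on everything observed, its sign is still uniform and independent of the other signs, so the parity is uniform as well. □
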